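\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The number of hubs in evolving networks with superlinear growth and random pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nodes of degree $k$ sprout edges at a superlinear rate $k^\alpha$ and edges are pruned at random, simulations show starlike states. We ask how many hubs such a state has. We study the stationary state of the model of Johnson, Marro and Torres, with multiple edges rejected, mean degree $\kappa$ fixed and number of nodes $N\to\infty$. For every $\alpha>1$, a bounded number of hubs hold all but a vanishing fraction of the edges. For $\alpha<2$ they have asymptotically equal degrees, and each misses a positive fraction of the nodes. If the feedback regulating the mean degree is strong enough, and either $\alpha<2$ or $\kappa$ is large, we find their number exactly, except at an explicit sequence of exponents where it jumps. It is $\kappa/(2S)$ rounded up or down, where $S=1-e^{-\alpha S}$ is the relative size of the giant component of a random graph with mean degree $\alpha$. This follows from an explicit large deviation principle for the largest degrees, which we prove whenever the feedback strength diverges with $N$.
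\end{abstract}

\section{Introduction}

Superlinear preferential attachment concentrates edges on very few nodes. In a growing tree, one node ends up adjacent to almost all the others \cite{KRL,OS}. Johnson, Marro and Torres \cite{JMT}, extending an earlier rewiring model \cite{JTM}, considered instead a fixed set of nodes which keep gaining and losing edges, as neurons do with synapses. A local rule decides where edges appear and disappear, and a global rule regulates their number. For sufficiently nonlinear attachment they found starlike states, and they observed that if $x$ nodes are joined to all the others then no degree can fall below $x$.

What determines the number of hubs? A hub in a simple graph has fewer than $N$ edges, so about $\kappa/2$ hubs are needed to hold $\kappa N/2$ edges, and one might expect just that many. But a large hub has few partners left, while it continues to lose edges. There may therefore be more hubs, none of them full, and several different numbers may be locally stable. The master equation of \cite{JMT} omits this saturation and cannot decide between them.

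The closest earlier results concern systems whose stationary weights are known in advance. Palla \emph{et al.} \cite{Palla} studied star phases in equilibrium ensembles of graphs, including energies of the type $-\sum_i k_i\ln k_i$. Dorogovtsev \emph{et al.} \cite{DMPS} found that, when both ends of an edge are chosen preferentially, forbidding multiple edges turns a condensate into a highly interconnected core. Schwarzkopf, Evans and Mukamel \cite{SEM} obtained a finite number of extensive condensates in a zero-range process by putting a cutoff into the hopping rate. The idea that saturation splits a condensate is thus not new. Linear attachment on a fixed set of nodes has been treated rigorously, for instance in \cite{Rath,JW}. The superlinear process of \cite{JMT}, however, is not defined through an energy, and no formula for its stationary law is available. To our knowledge its number of hubs has not been studied.

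We take attachment proportional to $k^\alpha$, uniform deletion, rejection of multiple edges, and $N\to\infty$ at fixed $\kappa$. For a family of global rules that includes the linear one of \cite{JMT}, we show that stationary hubs of extensive degree appear exactly when $\alpha>1$, and that their sizes lie near a local minimum of an explicit function $U$ (Theorem \ref{t1}). If the global feedback becomes stiff as $N$ grows, however slowly, $U-\min U$ is the large deviation rate of the largest degrees (Theorem \ref{t2}). For sufficiently stiff feedback, and either $\alpha<2$ or large $\kappa$, this gives the number of hubs and the degree distribution of the other nodes, away from explicit transition points (Theorem \ref{t3}).

The proofs use ideas from the theory of randomly perturbed dynamical systems: changes of measure, exponential test functions with a corrector, and concentration on stable equilibria \cite{FW,Kushner,Benaim}. Here the number of hubs is not bounded in advance and the dynamics is singular when hubs are absent or full, so we derive the estimates directly.

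\section{Basic considerations}

Consider a simple graph with $N$ nodes, $M$ edges and degrees $k_i$. Fix $\kappa>0$ and write $\mu=\kappa/2$ and $\xi=M/N-\mu$. At each step an edge is added with probability
\begin{equation}\label{u}
u=\tfrac12-K\,(2M/N-\kappa),\qquad\text{truncated to }[0,1],
\end{equation}
and otherwise a uniformly chosen edge is removed. The \emph{stiffness} $K\ge1/(2\kappa)$ may depend on $N$. The value $K=1/(2\kappa)$ gives the linear rule of \cite{JMT} with $\kappa_{\max}=2\kappa$, applied one edge at a time. Very large $K$ gives rewiring with an essentially fixed number of edges.

To add an edge, we draw an \emph{initiator} $i$ with probability proportional to $\pi(k_i)=\max(k_i,1)^\alpha$ and a uniform partner $j$. We repeat the whole draw until $i\ne j$ and the pair is unoccupied. Each unoccupied pair is thus filled with probability proportional to $\pi(k_i)+\pi(k_j)$, as in section 5 of \cite{JMT}. The maximum in $\pi$ lets isolated nodes sprout. Node $i$ is the initiator with probability
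\[
\pi(k_i)(N-1-k_i)/Z,\qquad Z=\sum_l\pi(k_l)(N-1-k_l).
\]
Probabilities refer to a stationary version of the chain, and $\alpha>1$ unless stated otherwise. The letters $c,C$ denote positive constants independent of $N$.

The number of edges is an autonomous birth and death chain with $M\le\kappa N+1$. For $\xi\ge0$, the ratio of its stationary probabilities at $M+1$ and $M$ is at most $2u\le e^{-4K\xi}$, and symmetrically for $\xi\le0$. Hence, for each $\varepsilon>0$ and large $N$,
\begin{equation}\label{conc}
P(|\xi|\ge\varepsilon)\le e^{-K\varepsilon^2N}.
\end{equation}
Since $\xi$ drifts towards zero, Azuma's inequality also shows that if $|\xi|\le\eta$ initially, then $|\xi|\le2\eta$ for the next $O(N)$ steps with probability tending to one. We may condition on the sequence of additions and removals without affecting the rules by which edges are chosen.

Let $Y$ list the numbers $k_i/N$ in decreasing order, followed by zeros. It lies in
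\[
X=\Big\{y:\ 1\ge y_1\ge y_2\ge\dots\ge0,\ \sum_iy_i\le2\kappa+1\Big\},
\]
which is compact in the supremum norm. One step moves $Y$ by at most $1/N$. Any $n$ degrees add up to at most $M+n^2$, so when $N\to\infty$ and $\xi\to0$ all limit points of $Y$ lie in $\Delta=\{y\in X:\sum_iy_i\le\mu\}$.

A nonzero entry of $y\in\Delta$ is a \emph{hub}. The \emph{dust} $\delta(y)=\mu-\sum_iy_i$ measures the edges that touch no hub. Let $\Delta_n$ be the set of points with no dust and at most $n$ hubs. We list entries in any order when convenient, so that $\Delta_n$ becomes $\{y\in[0,1]^n:\sum y_i=\mu\}$. For continuous $\varphi$ on $[0,1]$, the average over edges
\[
\langle\varphi\rangle_y=\frac1\mu\Big[\sum_iy_i\varphi(y_i)+\delta(y)\varphi(0)\Big]
\]
is continuous on $\Delta$, because $s[\varphi(s)-\varphi(0)]=o(s)$.

Put $w(s)=s^{\alpha-1}(1-s)$, and suppose that $(Y,\xi)\to(y,0)$ with $\langle w\rangle_y>0$. Nodes of degree below $\varepsilon N$ contribute $O(\varepsilon^{\alpha-1})$ to $Z/N^{\alpha+1}$, so this ratio tends to $\mu\langle w\rangle_y$. The probabilities that hub $i$ initiates an added edge, and that it loses a removed one, therefore tend to
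\begin{equation}\label{qr}
q_i=\frac{y_iw(y_i)}{\mu\langle w\rangle_y},\qquad r_i=\frac{y_i}{\mu}.
\end{equation}
We also set $r_0=\delta(y)/\mu$. A given node is the partner with probability at most $\sum_l\pi(k_l)/Z=O(1/N)$, and a given edge is removed with probability $1/M$. So, up to an error $O(1/N)$, a step changes at most one degree above $\varepsilon N$.

Finally, since the state space is compact, every sequence of values of $N$ has a subsequence along which $(Y,\xi)$ obeys a large deviation principle with speed $N$ and some lower semicontinuous rate $J$ \cite[Lemma 4.1.23]{DZ}. This means that $\liminf N^{-1}\ln P(A)\ge-\inf_AJ$ for open $A$, and $\limsup N^{-1}\ln P(A)\le-\inf_AJ$ for closed $A$. We work along any such subsequence and write $I(y)=J(y,0)$. Then $I=\infty$ outside $\Delta$. By (\ref{conc}), all zeros of $J$ have $\xi=0$, so $\min I=0$.

\section{The landscape}

The function $f=-\ln w$ is positive and strictly convex, diverges at $0$ and $1$, and is smallest at $s_0=1-1/\alpha$. Define
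\begin{equation}\label{psi}
\psi(s)=\int_0^sf=\alpha s-(\alpha-1)s\ln s+(1-s)\ln(1-s),
\end{equation}
and let
\[
U(y)=\sum_i\psi(y_i)\quad\text{if }\sum_iy_i=\mu,\qquad U(y)=\infty\quad\text{otherwise}.
\]
Let $\Gamma$ be the set of \emph{equilibria}: points of $\Delta$ without dust at which $w$ has the same value on all hubs. The hubs of an equilibrium have at most two distinct sizes, so they are finite in number. If one has size $1$, they all do.

We shall need a continuous approximation to $U$. For $L>0$ put $f_L=\min(f,L)$, $v=L-f_L$ and
\[
U_L(y)=L\mu-\sum_i\int_0^{y_i}v.
\]
This is continuous on $X$, since $v$ vanishes near zero. On $\Delta$ it equals $L\delta(y)+\sum_i\int_0^{y_i}f_L$, which is strictly below $U$ and increases to $U$ as $L\to\infty$. In particular, the sets $\{U\le h\}$ are compact.

Let $\Gamma_L\supset\Gamma$ be the closed set of points of $\Delta$ at which $f_L$ has zero variance under $\langle\cdot\rangle_y$. At a point of $\Gamma_L\setminus\Gamma$, the common value of $f_L$ must be $L$. Hence $\bigcap_L\Gamma_L$ consists of $\Gamma$ and the points $(1,\dots,1,0,\dots)$ with $j$ ones, $0\le j<\mu$.

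\begin{lemma}\label{l1}
(a) $\Gamma\cap\Delta_n$ is a finite union of points and open segments, on each of which $U$ and $U_L$ are constant. The set $U_L(\Gamma_L)$ is compact and countable.

(b) Suppose $L_j\to\infty$, $z^j\in\Gamma_{L_j}$ and $U_{L_j}(z^j)\le h$. Along a subsequence, $z^j\to z\in\Gamma$ and $U_{L_j}(z^j)\to U(z)$. The same holds with $\Gamma$ and $U$ in place of $\Gamma_{L_j}$ and $U_{L_j}$.
\end{lemma}

\begin{proof}
(a) Only finitely many points of $\Delta_n$ have all hubs equal. If there are $j$ hubs of size $a$ and $l$ of size $b=(\mu-ja)/l<a$, equilibrium means $f(a)-f(b)=0$. As a function of $a$, the left side has a rational derivative. It therefore has finitely many zeros or vanishes identically.

Along a segment of equilibria, $dU=\sum f(y_i)\,dy_i=0$, and likewise for $U_L$. On $\Gamma_L\setminus\Gamma$, each $\int_0^{y_i}v$ equals $0$ or $\int_0^1v$, so $U_L$ takes finitely many values there.

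(b) Let $c_j$ be the common value of $f_{L_j}$. If $c_j$ is bounded along a subsequence, then eventually there is no dust and the hub sizes stay in a compact subset of $(0,1)$. Their number is bounded, and the claim follows.

Otherwise $c_j\to\infty$. The hubs above $s_0$ are then within $O(e^{-c_j})$ of $1$, and we may assume that their number $n$ is constant. Let $b_j$ be the total mass of the other hubs and the dust. Since $0\le f_L(s)-f_L(b)\le(\alpha-1)\ln(b/s)$ for $s\le b\le s_0$, this mass contributes between $c_jb_j$ and $(c_j+\alpha)b_j$ to $U_{L_j}$. Thus $b_j\to0$, which forces $n=\mu$. But then $b_j=O(e^{-c_j})$, and its contribution tends to zero. The limit is the equilibrium with $\mu$ full hubs, and $U_{L_j}(z^j)\to\mu\psi(1)$.
\end{proof}

\section{Drift and fluctuations}

Away from $\Gamma_L$, the function $U_L$ tends to decrease. To express this for all $K$ at once, we add a corrector that shares the decrease between additions and removals. A prime denotes the value after one step.

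\begin{lemma}\label{l2}
Let $0<\theta<1$ and let $Q\subset\Delta\setminus\Gamma_L$ be compact. There are a Lipschitz function $\chi$ on $X$ and $\varepsilon,c>0$ such that
\[
V=N\,[\theta U_L(Y)+\xi\chi(Y)]
\]
has bounded increments and, for large $N$, satisfies $E(e^{V'-V}\mid G)\le1-c$ for every graph $G$ with $\operatorname{dist}(Y,Q)\le\varepsilon$ and $|\xi|\le\varepsilon$.
\end{lemma}

\begin{proof}
On $Q$ we have $\langle w\rangle>0$. By (\ref{qr}), as $(Y,\xi)\to(y,0)$ with $y\in Q$, the mean of $\exp\{\theta N[U_L(Y')-U_L(Y)]\}$ tends to
\[
A_-=\langle e^{\theta v}\rangle\ \text{ at a removal},\qquad A_+=\langle we^{-\theta v}\rangle/\langle w\rangle\ \text{ at an addition}.
\]
Now $e^{\theta v}=\max(1,e^Lw)^\theta$ is a nondecreasing function of $w$, and $we^{-\theta v}$ is a strictly increasing one. As $v$ has positive variance, Chebyshev's covariance inequality gives $A_+A_-<1$.

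Choose a Lipschitz $\chi$ close enough to $\frac12\ln(A_-/A_+)$ on $Q$ that $e^{\pm\chi}A_\pm<1$ there. The increment of $N\xi\chi(Y)$ is $\pm\chi(Y)+O(|\xi|+1/N)$, with the plus sign at an addition. Compactness completes the proof.
\end{proof}

Bounds in the other direction come from steering the process. Write
\[
d(y,z)=\sum_i|\psi(y_i)-\psi(z_i)|,\qquad R(p|p^*)=\sum_ip_i\ln(p_i/p^*_i).
\]

\begin{lemma}\label{l3}
There are constants $C,h_0$, depending only on $\alpha$ and $\kappa$, with the following properties.

(a) If $y,z\in\Delta$ have finitely many hubs, listed in any order, and equal dust, then $I(z)\le I(y)+Cd(y,z)$. Also $I(b,0,\dots)\le I(0)+C\psi(b)$ for small $b$.

(b) Let $y(\tau)$, $0\le\tau\le T$, be a curve in $\Delta$ with $n$ hubs of sizes in $(0,1)$, whose dust is always positive or always zero. Suppose $\dot y_i=\tilde q_i-\tilde r_i$, where $\tilde q(\tau),\tilde r(\tau)$ are continuous probability vectors with the same supports as $q,r$. Then
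\[
I(y(T))\le I(y(0))+\int_0^T[R(\tilde q|q)+R(\tilde r|r)]\,d\tau.
\]

(c) If $y\in\Delta$ and $U_L(y)>h\ge h_0$, there is $z\in\Delta$ with $U_L(z)=h$ and $I(z)\le I(y)+C$.
\end{lemma}

\begin{proof}
In each case, start from any graph with $(Y,\xi)$ within $\eta$ of $(y,0)$, where $y=y(0)$ in (b). These graphs have total stationary probability at least $e^{-N[I(y)+o(1)]}$. Condition on a sequence of additions and removals that keeps $|\xi|\le2\eta$. We bound from below the probability of reaching the target within $O(N)$ steps. Stationarity then gives a lower bound on the probability of the target, with the loss of a factor $O(N)$. The claims follow by letting $N\to\infty$ and then $\eta\to0$.

In each construction we mark $n$ nodes and let only these initiate edges. An unmarked node then never has more than $n$ edges in addition to its original ones.

(a) Mark nodes corresponding to all the entries involved. At removals, take an edge between an unmarked node and a marked one with $k_i/N>z_i+\eta$. At additions, make a marked node with $k_i/N<z_i-\eta$ the initiator. Stop when either kind of node runs out. The sum of the marked degrees minus $M$ is conserved up to $n^2$, so $Y$ is then within $O(n\eta)$ of $z$.

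Since $Z\le CN^{\alpha+1}$, a prescribed move at degree $k$ has probability at least $cs^\alpha(1-s)\ge e^{-Cf(s)}$, where $s=\max(k,1)/N$. The product of these probabilities is at least $\exp\{-N[Cd(y,z)+o_\eta(1)]\}$. For the second claim, mark one node and remove only edges that do not touch it. Each such removal has probability at least $1/2$.

(b) Mark the $n$ hubs and run $2TN$ steps of a modified process. At step $2\tau N$, an addition is initiated by hub $i$ with probability $\tilde q_i(\tau)$. A removal takes a uniform edge from hub $i$ to an unmarked node with probability $\tilde r_i(\tau)$, and a uniform edge between unmarked nodes with probability $\tilde r_0(\tau)$.

By the law of large numbers, $Y$ stays within $o_\eta(1)$ of the curve with probability tending to one. By (\ref{qr}) and the same law, the logarithm of the likelihood ratio of the modified process to the true one is $N[\int(R(\tilde q|q)+R(\tilde r|r))\,d\tau+o_\eta(1)]$. Changing measure gives the bound.

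(c) Mark any $n=\lceil2\mu\rceil+1$ nodes. At additions, let the marked node of least degree initiate; its degree is at most $N/2$. At removals, take any edge between unmarked nodes, until none is left. If there were $M_0$ such edges, these removals have joint probability at least $M_0!/(\kappa N+1)^{M_0}\ge e^{-\kappa N-1}$. Marked degrees only increase, so the additions cost at most $e^{-CN}$, as in (a).

At the end, $U_L(Y)\le n\psi(1)+O(L\eta)$. Since $U_L$ moves by $O(L/N)$ per step, it has passed the level $h$, provided we take $h_0=n\psi(1)+1$.
\end{proof}

Consider now the mean flow
\begin{equation}\label{flow}
\dot y_i=q_i-r_i,
\end{equation}
with finitely many hubs. Its vector field is locally Lipschitz where $\langle w\rangle>0$. While this holds, hub sizes in $(0,1)$ remain there, and a hub of size $1$ shrinks at once. Without dust, $q_i/r_i=w(y_i)/\langle w\rangle$ gives
\[
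\frac{dU}{d\tau}=\sum_if(y_i)(q_i-r_i)=-R(q|r)-R(r|q),
\]
which is negative outside $\Gamma$. Apply Lemma \ref{l3}(b) first to the flow, and then, in the case without dust, to its time reversal with $\tilde q=r$ and $\tilde r=q$. This yields
\begin{align}
I(y(\tau))&\le I(y(0)),\label{down}\\
I(y(0))-U(y(0))&\le I(y(\tau))-U(y(\tau)).\label{up}
\end{align}
Lemma \ref{l3}(a) extends both inequalities to initial points of $\Delta_n\setminus\Gamma$ having some full hubs.

Moreover, $I$ is constant on each segment of equilibria. There $q=r$, so we can travel in either direction $b$ along the segment by taking $\tilde r=r$ and $\tilde q=r+\varepsilon b$. The cost is $O(\varepsilon^2)$ per unit time, for a time $O(1/\varepsilon)$.

\section{Stable states}

Let $\mathcal M$ be the set of points of $\bigcup_n\Delta_n$ that are local minima of $U$ in every $\Delta_n$ containing them.

\begin{theorem}\label{t1}
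Let $K\ge1/(2\kappa)$ be arbitrary.

(i) If $\alpha>1$, then for each $\varepsilon>0$ there is $c>0$ such that $P(\operatorname{dist}(Y,\mathcal M)\ge\varepsilon)\le e^{-cN}$ for large $N$.

(ii) The number $x$ of hubs of a point of $\mathcal M$ satisfies $\mu\le x<1+\mu\alpha/(\alpha-1)$. The hubs are equal, except for at most one smaller hub. If $1<\alpha<2$, they all have size $\mu/x<1$.

(iii) If $0\le\alpha\le1$, then $\max_ik_i/N\to0$ in probability.
\end{theorem}

\begin{proof}
(i) It suffices to show that every zero $y$ of every subsequential rate $I$ lies in $\mathcal M$.

\emph{Step 1: $y\in\Gamma_L$ for all $L$.} Suppose not, and apply Lemma \ref{l2} with $Q=\{y\}$ and $\theta=1/2$. If the process starts near $(y,0)$, the drift bound holds for $tN$ steps, for some fixed small $t$. By Markov's inequality, $V$ falls by at least $ctN/2$ with probability tending to one. Meanwhile $\xi$ stays arbitrarily small. So $U_L$ crosses every level $h$ in some interval below $U_L(y)$. As in Lemma \ref{l3}, it follows that $I$ has a zero on each of these levels.

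By Lemma \ref{l1}(a), we can choose such an $h$, and $\gamma>0$, so that $Q=\{z\in\Delta:|U_L(z)-h|\le2\gamma\}$ misses $\Gamma_L$. Take the function $V$ belonging to this new $Q$, and set
\[
\zeta=V/(\theta N)-h,\qquad F=\exp\{\lambda\theta N\min(\zeta,\gamma)\},\qquad0<\lambda\le1.
\]
For small $\varepsilon'$ and large $N$, the drift bound applies whenever $|\zeta|\le\gamma$ and $|\xi|\le\varepsilon'$. There, by Jensen's inequality, the mean increment of $F$ is at most $-c'F$, with $c'>0$. The mean increment is at most zero if $\zeta>\gamma$, at most $Ce^{-\lambda\theta\gamma N}$ if $\zeta<-\gamma$, and at most $e^{\lambda\theta\gamma N}$ always.

The stationary mean of the increment is zero. Choosing $\lambda$ small and using (\ref{conc}), we get
\[
E(F;\,|\zeta|\le\gamma,\,|\xi|\le\varepsilon')\le Ce^{-\lambda\theta\gamma N}.
\]
Hence $P(|\zeta|<\gamma/2,\,|\xi|<\varepsilon')\le Ce^{-\lambda\theta\gamma N/2}$. This contradicts the existence of a zero on the level $h$.

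\emph{Step 2: $y\in\Gamma$.} Otherwise $y$ consists of $j<\mu$ full hubs. Put $y^b=(1-b,\dots,1-b,jb,0,\dots)$ if $j\ge1$, and $y^b=(b,0,\dots)$ if $j=0$. By Lemma \ref{l3}(a), $I(y^b)\to0$ as $b\to0$.

Along the flow from $y^b$, the total hub mass $\sigma$ obeys $\dot\sigma=1-\sigma/\mu$. While $\sigma$ is not an integer we have $\langle w\rangle>0$, so the flow reaches any fixed $\sigma_1$ with $j<\sigma_1<\min(j+1,\mu)$. By (\ref{down}), letting $b\to0$ gives a zero of $I$ with hub mass $\sigma_1$. It has dust and a hub that is not full, contradicting Step 1.

\emph{Step 3: $y\in\mathcal M$.} Otherwise, in some $\Delta_n$, there are points $z\to y$ with $U(z)<U(y)$, and $I(z)\to0$ by Lemma \ref{l3}(a). By Lemma \ref{l1}(a), we can choose $h<U(y)$ so that no equilibrium in $\Delta_n$ has $h\le U<U(y)$. The flow from $z$ then reaches the level $h$. By (\ref{down}) and compactness, $I$ has a zero in $\Delta_n$ on that level, contradicting Step 2.

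(ii) A local minimum is an equilibrium, since otherwise the flow lowers $U$. As $\psi$ is strictly concave on $[0,s_0]$, at most one hub is smaller than $s_0$. The others are equal, because $w$ is injective on $[s_0,1]$. Thus $(x-1)s_0<\mu\le x$.

Now let $\alpha<2$. A full hub is impossible: moving a small mass $b$ from it to a new hub changes $U$ by $(\alpha-2)b\ln(1/b)+O(b)<0$. Suppose there are hubs of sizes $a>b$, and put $A=\ln(a/b)$. The equation $w(a)=w(b)$ says that $\ln[(1-b)/(1-a)]=(\alpha-1)A$. Since $f'(s)=1/(1-s)-(\alpha-1)/s$,
\[
(a-b)[f'(a)+f'(b)]=2\sinh[(\alpha-1)A]-2(\alpha-1)\sinh A<0.
\]
A transfer of mass between these two hubs therefore has negative second variation, which is impossible at a local minimum.

(iii) Here $Z\ge cN^2$, and a given node is the partner with probability $O(1/N)$. When $\xi\to0$, the mean change of $N\sum Y_i^2$ at a removal is $-2\sum Y_i^2/\mu+o(1)$. At an addition it is $o(1)$ if $\alpha<1$. If $\alpha=1$, then $Z/N^2\ge2\mu-\sum Y_i^2-o(1)\ge\mu-o(1)$, so it is at most $2\sum Y_i^2(1-Y_i)/\mu+o(1)$.

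Average over $\varepsilon_NN$ steps, with $\varepsilon_N\to0$ slowly. Then $Y$ moves by $o(1)$ and, by (\ref{conc}), asymptotically half the steps are of each kind. Stationarity gives $E\sum Y_i^3\to0$.
\end{proof}

\section{Selection}

There may be many local minima. With stiff feedback, we can find their relative weights.

\begin{theorem}\label{t2}
Let $\alpha>1$ and let $K\to\infty$ as $N\to\infty$. Then the stationary law of $Y$ obeys a large deviation principle on $X$ with speed $N$ and rate $U-\min U$.
\end{theorem}

Throughout this section $K\to\infty$. By (\ref{conc}), $J$ is infinite unless $\xi=0$, so $I$ is the rate for $Y$ itself. Put $D=I-U$ on $\{U<\infty\}$. Inequality (\ref{up}) says that $D$ does not decrease along the flow. The next lemma supplies the opposite kind of information.

\begin{lemma}\label{l4}
Let $W$ be a relatively open and closed subset of $\{U\le h\}$. Let $O\supset W$ be open in $X$, with $\overline O\cap\{U\le h\}=W$. Then
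\begin{equation}\label{mp}
\liminf_{L\to\infty}\ \inf\{I(y)-U_L(y):y\in O\cap\Delta,\ U_L(y)<h\}\ \ge\ \inf_{W\cap\Gamma}D.
\end{equation}
In particular, $D\ge\inf_{W\cap\Gamma}D$ on $W$.
\end{lemma}

\begin{proof}
By compactness, $U_L>h$ on $\partial O\cap\Delta$ for large $L$. Then $\Omega=\{y\in O\cap\Delta:U_L(y)\le h\}$ is compact. Let $B\subset O$ be a small open neighbourhood of $\Omega\cap\Gamma_L$. Apply Lemma \ref{l2} with $Q=\Omega\setminus B$. Define $F=e^V$ on the event $\mathcal A=\{Y\in O,\ V<\theta Nh\}$, and $F=e^{\theta Nh}$ elsewhere.

Outside $\mathcal A$, the function $F$ is maximal and cannot increase. On $\mathcal A$, if $|\xi|\le\varepsilon'$ is small enough and $N$ is large, $Y$ is close to $\Omega$. Then $Y'\in O$, so $F'\le e^{V'}$. The mean increment of $F$ is therefore at most $-cF$ if $Y\notin B$, and at most $CF$ if $Y\in B$. Stationarity gives
\[
E(e^V;\mathcal A)\le C\,E(e^V;Y\in B)+Ce^{\theta Nh}P(|\xi|>\varepsilon').
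\]
The last term is superexponentially small. Also, $V/N$ is a bounded continuous function of $(Y,\xi)$, and $\mathcal A$ is an open condition on this pair. The large deviation bounds thus give
\[
I(y)-\theta U_L(y)\ge\inf_{\overline B}\,(I-\theta U_L)\qquad\text{for }y\in O\cap\Delta,\ U_L(y)<h.
\]
Shrink $B$ and then let $\theta\to1$. We obtain $I(y)-U_L(y)\ge\inf_{\Omega\cap\Gamma_L}(I-U_L)$.

By Lemma \ref{l1}(b), any sequence of minimizers $z^L$ with $L\to\infty$ has a subsequence converging to some $z\in\Gamma\cap\overline O$, with $U_L(z^L)\to U(z)\le h$. Hence $z\in W$, and lower semicontinuity of $I$ gives (\ref{mp}). The last assertion follows because $U_L<U\le h$ on $W$ and $U_L\to U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We know that $I$ has a zero in $\mathcal M$. By Lemma \ref{l3}(a), $D$ is therefore finite and Lipschitz for the metric $d$ on $\bigcup_n\Delta_n$. We claim that it is constant there.

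Suppose it is not constant on the connected set $\Delta_{n_0}$, and let $H=\max_{\Delta_{n_0}}U$. By Lemma \ref{l1}(b) and Scheff\'e's lemma, $\Gamma^H=\Gamma\cap\{U\le H\}$ is compact for $d$. Since $D$ is constant on segments of equilibria, $D(\Gamma^H)$ is compact and countable. We can thus choose $t\in D(\Delta_{n_0})$ at some distance $2\gamma>0$ from $D(\Gamma^H)$.

Next we merge the small hubs. For $U(y)\le H$, put
\[
\rho_ny=\Big(y_1,\dots,y_{n-1},\sum_{i\ge n}y_i\Big).
\]
For large $n$ and $i\ge n$ we have $\psi(y_i)\ge y_if(\mu/n)$, so the last entry is at most $H/f(\mu/n)\le s_0$. That entry equals $\mu-\sum_{i<n}y_i$, so $\rho_n$ is a continuous map from $\{U\le H\}$ to $\Delta_n$ which fixes the points of $\Delta_n$. Concavity of $\psi$ on $[0,s_0]$ gives
\[
U(\rho_ny)\le U(y),\qquad d(y,\rho_ny)\le2\sum_{i\ge n}\psi(y_i).
\]
The last sum tends to zero uniformly on the $d$-compact set $\Gamma^H$. Fix $n\ge n_0$ so large that $|D(\rho_nz)-D(z)|\le\gamma$ on $\Gamma^H$.

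Let $y$ minimize $U$ on $\{z\in\Delta_n:D(z)=t\}$. Then $U(y)\le H$, and so $y\notin\Gamma$. Follow the flow from $y$ for a short time $\tau>0$, reaching a level $h=U(y(\tau))<U(y)$. By the choice of $y$, the continuous function $D\circ\rho_n$ never equals $t$ on $\{U\le h\}$. Therefore
\[
W=\{z:U(z)\le h,\ D(\rho_nz)>t\}
\]
is open and closed in $\{U\le h\}$, and by (\ref{up}) it contains $y(\tau)$. Every $z\in W\cap\Gamma$ has $D(z)>t-\gamma$, and hence $D(z)\ge t+2\gamma$. Lemma \ref{l4} gives $D(y(\tau))\ge t+2\gamma$. As $\tau\to0$, this contradicts the continuity of $D$ on $\Delta_n$. Thus $D$ has a constant value $D_0$ on $\bigcup_n\Delta_n$.

Now let $y$ be any point with $U(y)<\infty$. Lemma \ref{l4}, applied to a whole sublevel set with $O=X$, gives $I(y)\ge U(y)+D_0$. Conversely, $I(y)\le\liminf_nI(\rho_ny)\le U(y)+D_0$.

If $y\in\Delta$ has $U(y)=\infty$, fix any $h\ge h_0$. For all large $L$, Lemma \ref{l3}(c) provides $z$ with $U_L(z)=h$ and $I(z)\le I(y)+C$. Inequality (\ref{mp}), at level $h+1$ and with $O=X$, gives $I(y)+C\ge h+D_0$. Since $h$ is arbitrary, $I(y)=\infty$.

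Finally, $\min I=0$ gives $D_0=-\min U$. The rate is the same for all subsequences, which proves the theorem.
\end{proof}

\section{Phase transitions}

It remains to minimize $U$. Let $S\in(0,1)$ be the positive solution of
\begin{equation}\label{S}
S=1-e^{-\alpha S}.
\end{equation}
For integers $x\ge\mu$ define
\begin{equation}\label{ax}
\alpha_x=\frac1{\ln(1+1/x)}\int_{\mu/(x+1)}^{\mu/x}\frac{-\ln(1-s)}{s^2}\,ds,
\end{equation}
and set $\alpha_{\lceil\mu\rceil-1}=\infty$. The number $\alpha_x$ is an average of the increasing function $-\ln(1-s)/s$ over the interval of integration. The sequence is thus strictly decreasing, and $\alpha_x=1+\kappa/(4x)+O(x^{-2})$.

\begin{theorem}\label{t3}
Suppose that $1<\alpha<2$, or that $\alpha\ge2$ and $\kappa$ exceeds a constant $\kappa_0(\alpha)$. Let $\alpha_x<\alpha<\alpha_{x-1}$. Then $x$ is $\kappa/(2S)$ rounded up or down, and there is $K_0(\alpha,\kappa)$ such that, for $K\ge K_0$, the following limits hold in probability as $N\to\infty$.

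(i) Exactly $x$ nodes have degree $(a+o(1))N$, where $a=\kappa/(2x)<1$, and all other degrees are $o(N)$.

(ii) For each fixed $k$, the fraction of nodes of degree $k$ tends to $\binom xka^k(1-a)^{x-k}$.
\end{theorem}

\begin{proof}
Write $g(s)=\psi(s)/s$, the cost per edge of a hub of size $s$, so that $U=\sum y_ig(y_i)$. From (\ref{psi}),
\begin{equation}\label{g}
s\,g'(s)=\frac{-\ln(1-s)}{s}-\alpha.
\end{equation}
The right side is increasing and vanishes at $S$, so $g$ decreases up to $S$ and increases afterwards. Also $S>s_0$, since $\ln\alpha<\alpha-1$ gives $g'(s_0)<0$.

Global minimizers of $U$ are zeros of the rate in Theorem \ref{t2}, so they lie in $\mathcal M$. For $\alpha<2$, their hubs are therefore equal. For general $\alpha$, comparison with $\lceil\mu/S\rceil$ equal hubs shows that a minimizer satisfies
\[
\sum_iy_i[g(y_i)-g(S)]=O(1/\mu)\qquad(\mu\to\infty).
\]
All terms are nonnegative, so the common size of the large hubs tends to $S$. An exceptional smaller hub would tend to the size $b\in(0,s_0)$ with $w(b)=w(S)$, and its term would not vanish. Hence, for large $\kappa$, the hubs are again equal, with size in $(s_0,1)$.

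With $x$ equal hubs, $U=\mu g(\mu/x)$. Integrating (\ref{g}) gives
\[
g(\mu/x)-g(\mu/(x+1))=(\alpha_x-\alpha)\ln(1+1/x).
\]
So the unique minimizer $z$ has the stated number of hubs, and the shape of $g$ shows that this number is $\lfloor\mu/S\rfloor$ or $\lceil\mu/S\rceil$.

The point $z$ is isolated in $\mathcal M$. For $\alpha<2$ this holds because $\mathcal M$ is finite. In the other case, an equilibrium near $z$ has its common value of $w$ near $w(a)>0$. It thus has no additional small hubs, and its $x$ hubs, being larger than $s_0$, are equal. Choose $\varepsilon$ so that no other point of $\mathcal M$ is within $2\varepsilon$ of $z$.

If no $K_0$ sufficed for (i), Theorem \ref{t1} would give sequences $K_j\to\infty$ and $N_j\to\infty$ with $P(\|Y-z\|\ge\varepsilon)\ge1/N_j$. This contradicts Theorem \ref{t2}, and (i) follows.

For (ii), run the stationary chain for $TN$ steps. By Theorem \ref{t1}(i) and the isolation of $z$, with probability tending to one $Y$ stays within $o(1)$ of $z$, and the same nodes remain hubs. At an addition, a given unoccupied pair consisting of a hub and another node is filled with probability $(1+o(1))/[x(1-a)N]$. At a removal, a given edge disappears with probability $(1+o(1))/(xaN)$. In each time interval, the numbers of additions and removals differ by $o(N)$.

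The $2x$ indicators of edges from two random nodes to the hubs therefore converge to independent two-state Markov chains. Each has stationary occupation probability $a$. Let $T\to\infty$, and note that by (i) only $o(N)$ edges avoid the hubs. The two degrees are then asymptotically independent binomial variables, and Chebyshev's inequality gives (ii).
\end{proof}

As an illustration, Table \ref{tab} lists the first phases for $\kappa=10$, the stationary mean degree in figure 2 of \cite{JMT}. At the supercritical exponent used there, $\alpha=3/2$, stiff feedback gives nine hubs, each joined to $5/9$ of the network, although five full hubs could hold almost all the edges.

\begin{table}[h]
\centering
\caption{\label{tab}Phases for $\kappa=10$, $K\ge K_0$ and $N\to\infty$, with boundaries from (\ref{ax}).}
\begin{tabular}{ccc}
\hline
Range of $\alpha$ & Number of hubs & Hub degree$/N$\\
\hline
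$1.93$--$2$ & 6 & $5/6$\\
$1.65$--$1.93$ & 7 & $5/7$\\
$1.51$--$1.65$ & 8 & $5/8$\\
$1.42$--$1.51$ & 9 & $5/9$\\
$1.36$--$1.42$ & 10 & $1/2$\\
$1.31$--$1.36$ & 11 & $5/11$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

For uniform deletion, rejected multiple edges and fixed mean degree, we have obtained two conclusions about large stationary networks.

\noindent{\bf i)} For every global rule (\ref{u}), including the linear rule of \cite{JMT}, extensive hubs appear as soon as $\alpha>1$. The value $\alpha_c\simeq1.35$ found there for $N=307$ is therefore not the limiting threshold for their appearance. For $1<\alpha<2$, no hub is joined to the whole network.

\noindent{\bf ii)} With stiff feedback, the range $1<\alpha<2$ splits into infinitely many phases, separated by jumps of the largest degree at the points (\ref{ax}). For any $\alpha>1$, the relative size of the hubs approaches $S$ as $\kappa$ grows. In that regime, lowering the stationary density of edges reduces the number of hubs and leaves their size almost unchanged.

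Equation (\ref{S}) also gives the size of the giant component of a random graph with mean degree $\alpha$ \cite{ER}. Here it arises from minimizing the cost per edge of a hub, and we do not know a direct correspondence between the two problems.

Our argument does not estimate $K_0$, so it leaves open which local minimum the linear rule selects. Nor have we estimated the time needed to reach stationarity, and a simulation may stay for long in a local minimum with a different number of hubs. Nonuniform deletion, mean degrees that grow with $N$, and other treatments of occupied pairs, such as redrawing only the partner, would each need a separate analysis.

\begin{thebibliography}{99}
\bibitem{KRL} Krapivsky P L, Redner S and Leyvraz F 2000 Connectivity of growing random networks \emph{Phys. Rev. Lett.} {\bf 85} 4629
\bibitem{OS} Oliveira R and Spencer J 2005 Connectivity transitions in networks with super-linear preferential attachment \emph{Internet Math.} {\bf 2} 121
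\bibitem{JMT} Johnson S, Marro J and Torres J J 2010 Evolving networks and the development of neural systems \emph{J. Stat. Mech.} (arXiv:0905.3759)
\bibitem{JTM} Johnson S, Torres J J and Marro J 2009 Nonlinear preferential rewiring in fixed-size networks as a diffusion process (arXiv:0905.1666)
\bibitem{Palla} Palla G, Der\'enyi I, Farkas I and Vicsek T 2004 Statistical mechanics of topological phase transitions in networks \emph{Phys. Rev. E} {\bf 69} 046117
\bibitem{DMPS} Dorogovtsev S N, Mendes J F F, Povolotsky A M and Samukhin A N 2005 Organization of complex networks without multiple connections (arXiv:cond-mat/0505193)
\bibitem{SEM} Schwarzkopf Y, Evans M R and Mukamel D 2008 Zero-range processes with multiple condensates: statics and dynamics (arXiv:0801.4501)
\bibitem{Rath} R\'ath B 2009 Time evolution of dense multigraph limits under edge-conservative preferential attachment dynamics (arXiv:0912.3904)
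\bibitem{JW} Janson S and Warnke L 2019 Preferential attachment without vertex growth: emergence of the giant component (arXiv:1904.11861)
\bibitem{FW} Freidlin M I and Wentzell A D 1998 \emph{Random Perturbations of Dynamical Systems} 2nd edn (Springer)
\bibitem{Kushner} Kushner H J 1984 \emph{Approximation and Weak Convergence Methods for Random Processes} (MIT Press)
\bibitem{Benaim} Bena\"im M 1998 Recursive algorithms, urn processes and chaining number of chain recurrent sets \emph{Ergodic Theory Dynam. Systems} {\bf 18} 53
\bibitem{DZ} Dembo A and Zeitouni O 1998 \emph{Large Deviations Techniques and Applications} 2nd edn (Springer)
\bibitem{ER} Erd\H{o}s P and R\'enyi A 1960 On the evolution of random graphs \emph{Publ. Math. Inst. Hung. Acad. Sci.} {\bf 5} 17
\end{thebibliography}
\end{document}
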